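# Pattern Recognition for Arbitrarily Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which random sequences of objects the probability of misclassifying the next object can be made to vanish, whatever the measurable labelling function. Nothing is assumed about independence, stationarity or mixing. The answers use the missing mass of a countable partition: the conditional probability that the next object falls into a cell not yet visited.

A strongly consistent predictor exists if and only if the missing mass of every partition tends to zero almost surely. When objects do not repeat, the same condition governs noisy labels. A similar condition characterises weak consistency for predictors that tolerate small changes of the labelling function, and whenever such a predictor exists, a local averaging one does. For classes of finite VC dimension, identically distributed objects suffice under any dependence. For the class of all measurable functions they do not.

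These predictors use the law of the objects, and we show that in general this cannot be avoided. It can be avoided for stationary ergodic sequences of distinct objects, where the ordinary partitioning rule is strongly consistent whenever any predictor is.

## 1 Introduction

A predictor receives objects one at a time. It guesses the label of each object and is then told the correct label. The basic guarantee of nonparametric pattern recognition is consistency: the probability of an error on the next object tends to zero, whichever function assigns the labels. For independent and identically distributed (i.i.d.) objects many predictors have this property [21, 10].

Ryabko [20] showed that independence can be weakened. In his conditional model the labels may depend on each other arbitrarily, and the objects are i.i.d. given the labels. If neither label becomes rare, the nearest neighbour and partitioning rules remain consistent. He asked whether his conditions are necessary, and what happens when labels are noisy. The general problem behind these questions is to describe all processes on which consistency is possible.

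For the long-run fraction of errors this problem has been solved [15, 3]. That criterion ignores any set of steps of density zero. Suppose, for example, that a hand-written document contains dates, and that they become rarer as the document goes on. A predictor may misread every date and still have a vanishing fraction of errors. The criterion of [21, 10, 20] concerns each late step, and it is the one studied here.

There is an evident obstacle to consistency. Cut the object space into countably many cells. If the next object is likely to fall into a cell that has never been visited, then its label cannot be guessed. We call the conditional probability of this event the *missing mass*, and determine when it is the only obstacle.

First, it is the only obstacle to strong (almost sure) consistency (Theorem 1). For stationary ergodic sequences of distinct objects, the resulting condition says that the law of the next object given the past is uniformly absolutely continuous. The usual partitioning rule, which ignores the dependence, then succeeds (Theorem 3).

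Second, we characterise weak consistency (in mean) for *tolerant* predictors, whose error probability changes little when the labelling function is changed on a small set. The characterisation includes a converse to Stone's theorem for arbitrary processes: if any tolerant predictor is consistent, then so is some local averaging rule (Theorem 2).

Third, if the labelling function belongs to a known class of finite VC dimension, then every identically distributed sequence admits a weakly consistent predictor (Theorem 4).

Two features of the theory for time averages fail here. Vanishing expected missing mass does not imply weak consistency for all measurable functions, even for identically distributed objects (Theorem 5). Also, no single predictor learns whenever learning is possible (Theorem 6). One case remains open: we have no exact criterion for weak consistency of predictors that are not tolerant.

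The closest earlier work is Hanneke's theory of learning under general processes [15]. He characterised consistency of off-line predictors, measured by their long-run average loss, and proposed the condition that the process visit a sublinear number of cells of every countable partition. Blanchard [3] proved that this condition characterises on-line learning with vanishing average loss, and that one rule works for all such processes. We borrow from [15] the random labelling of cells and approximation in a continuous submeasure. Our Lemma 1 parallels the treatment of repeated objects in [4].

Other work gives sufficient conditions. Kulkarni and Posner [17] allow arbitrary objects but need a continuous regression function. For stationary processes, weakly consistent forecasting is possible [18], while several stronger forms of consistency are not [13, 19]. Processes whose conditional laws are dominated by a fixed measure are studied in [6, 9], and Blanchard, Shetty and Rakhlin [5] show that such domination characterises the families of distributions against which every VC class has sublinear regret. Regret bounds for a learner that can simulate the process appear in [22]. Uniform convergence over VC classes is known for ergodic sampling [1] and under Dobrushin's condition [8]. To our knowledge, no necessary and sufficient condition has been published for consistency at the next step over all measurable labelling functions.

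## 2 Definitions and General Results

The *object space* $\mathbf X$ is a standard Borel space. Fix finite measurable partitions $\Pi_1,\Pi_2,\dots$, each refining the previous one, which separate points and generate the $\sigma$-algebra. Write $\Pi_k(x)$ for the cell containing $x$.

The objects $X_1,X_2,\dots$ have an arbitrary joint law $\mathbf P$. Call $X_n$ *new* if it differs from all earlier objects. Define
$$Q_n(A):=\mathbf P(X_n\in A\mid X_1,\dots,X_{n-1}),\qquad \kappa_n(A):=Q_n(A\setminus\{X_1,\dots,X_{n-1}\}),$$
and let $\mu(A):=\sum_n2^{-n}\mathbf P(X_n\in A)$.

The labels are $Y_n:=\eta(X_n)$, where $\eta:\mathbf X\to\{0,1\}$ is measurable and unknown. Put $Z_n:=(X_n,Y_n)$. A *predictor* $\Gamma$ is a sequence of measurable functions $\Gamma_n(z_1,\dots,z_{n-1},x)\in[0,1]$, giving the probability of answering 1. Its probability of error is
$$\operatorname{err}_n(\eta):=\int\big|\Gamma_n(Z_1,\dots,Z_{n-1},x)-\eta(x)\big|\,Q_n(dx),\qquad e_n(\eta):=\mathbf E\operatorname{err}_n(\eta).$$
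The predictor is *strongly consistent* if $\operatorname{err}_n(\eta)\to0$ a.s. for every $\eta$, and *weakly consistent* if $e_n(\eta)\to0$ for every $\eta$. The process is strongly or weakly *learnable* if such a predictor exists. As in [15], the predictor may depend on $\mathbf P$ but not on $\eta$.

We also consider *noisy labels*. Here $\eta$ takes values in $[0,1]$, and given all the objects the labels are independent, with $Y_n=1$ having probability $\eta(X_n)$. Strong consistency then means that the excess over the Bayes error,
$$\int|2\eta-1|\,\big|\Gamma_n-I_{\eta>1/2}\big|\,dQ_n,$$
tends to zero a.s. for every $\eta$.

The symbol $\mathcal A$ always denotes a finite or countable measurable partition of $\mathbf X$. Its *missing mass* $M_n(\mathcal A)$ is the $Q_n$-measure of the union of the cells that contain none of $X_1,\dots,X_{n-1}$.

**Theorem 1.** *For any process $\mathbf P$ the following are equivalent.*

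*(i) $\mathbf P$ is strongly learnable.*

*(ii) $M_n(\mathcal A)\to0$ a.s. for every $\mathcal A$.*

*(iii) For every sequence of measurable sets $A_j\downarrow\emptyset$,*
$$\lim_{j\to\infty}\sup_n\kappa_n(A_j)=0\quad\text{a.s.}\tag{1}$$

*If the objects are a.s. distinct, these conditions are also equivalent to strong learnability with noisy labels.*

The results of this section are proved in Appendix A.

In the conditional model of [20], with class distributions $P_0$ and $P_1$, we have $Q_n\le P_0+P_1$. So (1) holds with no condition on the frequencies of the labels.

The predictor of Theorem 1 uses $\mathbf P$ only to find past steps at which the distribution of the object resembled the present one. Approximate information is enough for this.

**Corollary 1.** *(a) For any law $\mathbf R$, one predictor is strongly consistent for all strongly learnable $\mathbf P\ll\mathbf R$. In particular, one predictor serves any given countable family of strongly learnable processes.*

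*(b) Suppose that before step $n$ the predictor receives $n$ additional unlabelled objects, drawn independently from $Q_n$. Then one predictor is strongly consistent for all strongly learnable processes.*

We turn to weak consistency. Call $\Gamma$ *tolerant* if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\mu(\eta\ne\eta')\le\delta\quad\text{implies}\quad\sup_n|e_n(\eta)-e_n(\eta')|\le\varepsilon .$$
This resembles the tolerance to data of [20], except that the labelling function is perturbed instead of the sample.

A *local averaging* predictor has the form $\Gamma_n=\sum_{i<n}w_{ni}Y_i$, where the weights are nonnegative, sum to one, and depend only on $X_1,\dots,X_n$. Equivalently, it picks a random index $I<n$ without looking at the labels and answers $Y_I$. These are the estimates considered by Stone [21]. Write $\mathcal A\vee\Pi$ for the common refinement of two partitions.

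**Theorem 2.** *For any process $\mathbf P$ the following are equivalent.*

*(i) Some tolerant predictor is weakly consistent.*

*(ii) Some local averaging predictor is weakly consistent.*

*(iii) There is a sequence $\ell_n\to\infty$ such that*
$$\mathbf E M_n(\mathcal A\vee\Pi_{\ell_n})\to0\quad\text{for every }\mathcal A.\tag{2}$$

In words, the next object must have an earlier neighbour in its own cell of $\mathcal A$, at a resolution that improves at a rate not depending on $\mathcal A$.

## 3 Application to stationary processes

Throughout this section, $\ell_n\to\infty$ and $|\Pi_{\ell_n}|/n\to0$.

Every stationary process satisfies (2). Indeed, for a fixed partition, stationarity makes $\mathbf EM_n$ nonincreasing in $n$. Hence $n\mathbf EM_n$ is at most the expected number of cells visited by step $n$. For any $J$ this gives
$$\mathbf EM_n(\mathcal A\vee\Pi_{\ell_n})\le J|\Pi_{\ell_n}|/n+\mu(\text{cells of }\mathcal A\text{ after the }J\text{-th}).$$
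So stationary processes are weakly learnable, in agreement with [18].

Strong learnability is more restrictive, but needs no special predictor. The *partitioning predictor* takes the majority of the earlier labels in the cell $\Pi_{\ell_n}(X_n)$, answering 0 in case of a tie. Extend the process to negative times and define
$$c(A):=\operatorname{ess\,sup}\ \mathbf P(X_0\in A\mid X_{-1},X_{-2},\dots).$$

**Theorem 3.** *Let $\mathbf P$ be stationary and ergodic, with a.s. distinct objects. The following are equivalent.*

*(i) $\mathbf P$ is strongly learnable.*

*(ii) $c(A)\to0$ as $\mu(A)\to0$.*

*(iii) The partitioning predictor is strongly consistent, for deterministic and for noisy labels.*

The proof is in Appendix B.

Condition (ii) is the domination assumed in [9, 5]. For these processes it is therefore necessary, and knowing the process gives no advantage as far as strong consistency is concerned. For example, (ii) holds for a Markov chain whose transition densities with respect to $\mu$ are uniformly bounded. It fails for a Gaussian autoregression with coefficient in $(0,1)$, where $c([j,\infty))=1$ for all $j$. That process is weakly learnable but not strongly learnable.

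## 4 Application to classes of finite VC dimension

Now suppose that $\eta$ belongs to a known class $\mathcal C$. Call $\mathcal C$ *totally bounded* if it is so for the distance $\mu(\eta\ne\eta')$. A class of finite VC dimension is totally bounded for every $\mu$ [16].

**Theorem 4.** *For any process $\mathbf P$ the following are equivalent.*

*(i) For every totally bounded class $\mathcal C$ there is a predictor with $\sup_{\eta\in\mathcal C}e_n(\eta)\to0$.*

*(ii) For every $\mathcal A$,*
$$\mathbf EM_n(\mathcal A)\to0.\tag{3}$$

*(iii) As $\mu(A)\to0$,*
$$\sup_n\mathbf P(X_n\in A,\ X_n\text{ is new})\to0.\tag{4}$$

The proof is in Appendix C.

For distinct objects, (4) involves only the one-dimensional marginals. It holds for every identically distributed sequence, which gives the following.

**Corollary 2.** *Let the objects be identically distributed and arbitrarily dependent. For every class $\mathcal C$ of finite VC dimension there is a predictor with $\sup_{\eta\in\mathcal C}e_n(\eta)\to0$.*

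By enlarging the class slowly with $n$, one also obtains $e_n(\eta)\to0$ on any countable union of such classes.

## 5 Discussion

Weak learnability follows from (2), and it implies (3) by inequality (5) below. In view of Theorems 1 and 4 and of [3], one might expect (3) to be sufficient. In fact both implications are strict.

**Theorem 5.** *(a) There is an identically distributed sequence of objects that is not weakly learnable.*

*(b) There is a weakly learnable process on which no tolerant predictor, and no local averaging predictor, is weakly consistent.*

*Proof.* Split $\mathbb N$ into consecutive blocks so that every positive length occurs infinitely often. Let $k(n)$ be the length of the block containing $n$. Let $V_1,V_2,\dots$ be independent and uniform on $[0,1)$. The object $X_i=(V_i,F_i^1,F_i^2,\dots)$ consists of $V_i$ and a sequence of binary *flags*:

- for $n>i$, $F_i^n=1$ exactly when $V_i$ and $V_n$ share their first $k(n)$ binary digits;
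- for $n\le i$, $F_i^n$ is a fresh independent bit with mean $2^{-k(n)}$.

Given $V_i$, its flags are independent with means $2^{-k(n)}$. So all objects have the same product law $\mu$.

(a) Put $E_n:=\{x:\text{flag }n\text{ of }x\text{ is }1\}$. Let $C$ range over the sets of objects whose first coordinate lies in a given dyadic interval of length $2^{-k(n)}$. Write $\oplus$ for addition modulo 2.

If $X_n\in C$, then an earlier object is in $E_n$ exactly when it is in $C$. If also $X_n\notin E_n$, then $\eta\oplus I_{E_n}$ and $\eta\oplus I_C$ agree on all earlier objects and disagree on $X_n$. Hence, for any predictor and any $\eta$,
$$e_n(\eta\oplus I_{E_n})+\sum_Ce_n(\eta\oplus I_C)\ge1-2^{-k(n)}.$$

Suppose the predictor is weakly consistent. Start from $\eta_0=0$ and $n_0=1$. At stage $j$ choose $k$ with $2^{-k}\le2^{-j}/(10n_{j-1})$. By consistency there is $n_j>n_{j-1}$ with $k(n_j)=k$ and $\sum_Ce_{n_j}(\eta_{j-1}\oplus I_C)\le0.1$. Then $\eta_j:=\eta_{j-1}\oplus I_{E_{n_j}}$ satisfies $e_{n_j}(\eta_j)\ge0.8$.

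The functions $\eta_j$ converge $\mu$-a.e. to some $\eta$, and $\mu(\eta\ne\eta_j)\le1/(10n_j)$. Therefore $e_{n_j}(\eta)\ge0.7$ for all $j$, a contradiction.

(b) Add a dummy object $*$, and present the same objects on a different schedule. If the $r$-th block has length $k$, arrange its objects in uniformly random order. Place the first $k-1$ of them at uniformly random positions in a stretch of $rk$ steps, and fill the other positions with $*$. Show the last object immediately after the stretch. For $r\ge2$, a predictor that remembers the label of $*$ errs with probability at most $1/r$ at each step of the stretch. So only the last objects matter.

For an object $X_n$ of the $r$-th block and an integer $l$, let $I$ be the first index $i>l$ such that $\{i\}$ is an earlier block and $X_i$ agrees with $X_n$ in the first $l$ digits and the first $l$ flags. Let $l_r\to\infty$ so slowly that $I$ exists with probability tending to one, uniformly over $l\le l_r$.

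The choice of $I$ does not involve $V_m$ for $m>I$, $m\ne n$. Hence, on the event that $I$ exists, the law of $X_I$ with flag $n$ deleted is at most the corresponding marginal of $\mu$. It follows that the law of $X_I$ is at most $2^k\mu$, and that its restriction to $\{F_I^n=0\}$ is at most $2\mu$. Moreover $\mathbf P(F_I^n=1)\le2^{l-k}$.

Let rule A copy the label of $X_I$ with $l=l_r$, and let rule B do so with $l=\min(l_r,\lfloor k/2\rfloor)$. Approximate $\eta$ by a function of finitely many digits and flags. The bounds above show that the error probability of A vanishes along blocks of a fixed length, and that of B vanishes along blocks with $k\to\infty$.

On the last object of a block, use A if it was correct on all the other objects of that block, and use B otherwise. Along blocks of a fixed length the error probability tends to zero. Along blocks with $k\to\infty$ it is at most $1/k$ plus that of B, because the order is random. Every sequence of blocks has a subsequence of one of these two kinds, so the process is weakly learnable.

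It remains to show that condition (7) of Appendix A, which is necessary in Theorem 2, fails. Take $\Pi_\ell$ to be generated by $\{*\}$ and the first $\ell$ digits and flags. Given $\ell_t\to\infty$, choose blocks $J$ whose lengths $k$ tend to infinity and satisfy $k\le\ell_t$ at their last step $t$. The set $\bigcup_{n\in J}E_n$ has measure at most $k2^{-k}$. With probability at least $1-k2^{-k}$ it contains every earlier object in the cell of the last one. This contradicts (7). $\square$

The next question is whether knowledge of $\mathbf P$ can always be dispensed with, as it can for time averages [3]. Let $\mathcal P$ be the family of processes on $[0,2]$ in which every $Q_n$ has a Lebesgue density bounded by 1. Each of them satisfies (1), and so is strongly learnable.

**Theorem 6.** *No predictor is weakly consistent for all processes in $\mathcal P$.*

*Proof.* As in [19, 15], we build a bad process in stages. Suppose $\Gamma$ is weakly consistent on all of $\mathcal P$. Fix the law of $X_1,\dots,X_N$, a function $\eta$, and a number $\varepsilon=2^{-s}\le1/(10(N+1))$. We will extend the law up to some step $n$, and find a set $E$ of Lebesgue measure $\varepsilon$, so that $e_n(\eta\oplus I_E)\ge0.6$.

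Choose $k$ with $N2^{-k}\le0.1$. Let $U$ be the union of the dyadic subintervals of $[0,1)$ of length $2^{-k}$ that contain one of $X_1,\dots,X_N$. In an auxiliary process, the later objects are conditionally independent given the first $N$. They have density $\varepsilon$ on $[0,1)\setminus U$, zero density on $U$, and constant density on $[1,2]$. This process belongs to $\mathcal P$.

For each of the finitely many values $W$ of $U$, put $\eta_W:=\eta\oplus I_{[0,1)\setminus W}$. Choose $n>N$ with $\sum_We_n(\eta_W)\le\varepsilon/10$ for the auxiliary process. Now draw $X_n$ uniformly from $[0,1)$ instead. Given the labels $\eta_U$, the predictor errs at a point outside $U$ with probability at most $0.1$. So it answers $1-\eta(X_n)$ with probability at least $0.8$.

Next take a large $l\ge k$. In each dyadic subinterval of $[0,1)$ of length $2^{-l}$, choose one of its $2^s$ equal parts uniformly and independently. Let $E$ be the union of the chosen parts. In the actual extension, $X_{N+1},\dots,X_{n-1}$ have density $I_{E\setminus U}$ on $[0,1)$ and the same constant density as before on $[1,2]$. The object $X_n$ is uniform on $[0,1)$.

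Averaged over $E$, the joint density equals that of the previous experiment wherever no two objects share an interval of length $2^{-l}$. For large $l$ the two laws are therefore within $0.1$ in total variation. With probability at least $0.9$, none of $X_1,\dots,X_N,X_n$ lies in $E$. In that case $\eta\oplus I_E$ agrees with $\eta_U$ on $X_1,\dots,X_{n-1}$ and with $\eta$ on $X_n$. Thus $e_n(\eta\oplus I_E)\ge0.6$ for some $E$.

Iterate this step, obtaining times $n_j$, and take $\varepsilon_{j+1}\le2^{-j}/(10n_j)$. The resulting process is in $\mathcal P$. The labelling functions converge almost everywhere, and the changes after stage $j$ alter $e_{n_j}$ by at most $0.1$. The limit function has $e_{n_j}\ge1/2$ for all $j$, a contradiction. $\square$

We leave two questions open. The first is to find an exact criterion for weak learnability, which by Theorem 5 lies strictly between (2) and (3). The second is to characterise strong learnability with noisy labels when objects may repeat.

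## Appendix A: proofs for Section 2

Give the cells of $\mathcal A$ independent fair labels, and let $\mathbf E_\eta$ denote the average over the resulting function $\eta$. The label of an unvisited cell is independent of the observed labels. So for any predictor and any fixed objects,
$$\mathbf E_\eta\operatorname{err}_n(\eta)\ge M_n(\mathcal A)/2.\tag{5}$$
By dominated convergence, weak learnability therefore implies (3).

**Lemma 1.** *(a) If $M_n(\mathcal A)\to0$ a.s. for every $\mathcal A$, then (1) holds. (b) If (3) holds for every $\mathcal A$, then (4) holds.*

*Proof.* (a) Suppose (1) fails for $A_j\downarrow\emptyset$. Then for some $\varepsilon>0$, on an event of probability greater than $\varepsilon$, we have $\sup_n\kappa_n(A_j)>\varepsilon$ for all $j$. For fixed $n$, $\kappa_n(A_j)\to0$. So on this event, for each $j$, there are arbitrarily large $n$ with $\kappa_n(A_j)>\varepsilon$.

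Starting from $j_1=1$, we can therefore choose $N_i$ and $j_{i+1}>j_i$ so that the sets $B_i:=A_{j_i}\setminus A_{j_{i+1}}$ satisfy
$$\mathbf P\big(\kappa_n(B_i)>\varepsilon\text{ for some }n\in[i,N_i]\big)>\varepsilon .$$

As $k\to\infty$, the set $\bigcup_{t<n}\Pi_k(X_t)$ decreases to $\{X_1,\dots,X_{n-1}\}$, which is $\kappa_n$-null. Choose $k_i$ so that, with probability at least $1-\varepsilon/2$, this set has $\kappa_n$-measure at most $\varepsilon/2$ for all $n\le N_i$.

Let $\mathcal A$ consist of $\mathbf X\setminus A_1$ and the sets $B_i\cap C$ with $i\ge1$ and $C\in\Pi_{k_i}$. Then $\mathbf P(\sup_{n\ge i}M_n(\mathcal A)>\varepsilon/2)\ge\varepsilon/2$ for every $i$, a contradiction.

(b) Suppose $A_j\downarrow\emptyset$ and $\sup_n\mathbf E\kappa_n(A_j)>\varepsilon$ for all $j$. In the same way we find disjoint sets $B_i$ and steps $n_i\ge i$ with $\mathbf E\kappa_{n_i}(B_i)>\varepsilon$. Subdividing each $B_i$ finely gives a partition with $\mathbf EM_{n_i}>\varepsilon/2$ for all $i$, contradicting (3). So $\sup_n\mathbf E\kappa_n(A_j)\to0$ whenever $A_j\downarrow\emptyset$.

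Now let $\mu(D_j)\le2^{-j}$. The sets
$$A_j:=\bigcup_{i\ge j}D_i\setminus\limsup_iD_i\tag{6}$$
decrease to $\emptyset$, and $A_j$ contains $D_j$ up to a $\mu$-null set. Hence $\sup_n\mathbf E\kappa_n(D_j)\to0$, which proves (4). $\square$

*Proof of Theorem 1.* Assume (i). By Fubini's theorem, for almost every sequence of objects, $\operatorname{err}_n(\eta)\to0$ for almost every random $\eta$ in (5). Dominated convergence gives (ii). Lemma 1 shows that (ii) implies (iii).

Assume (iii). We treat deterministic and noisy labels together, writing $r:=2\eta-1$. On an object seen before, the predictor repeats its label. This is correct for deterministic labels, and in the noisy case repetitions are excluded by assumption. So it suffices to control the excess error under $\kappa_n$.

*Approximation.* Let
$$D_k:=\inf_g\sup_n\int|r-g|\,d\kappa_n,$$
where $g$ ranges over the $\Pi_k$-measurable functions with rational values in $[-1,1]$. We claim that $D_k\to0$ a.s.

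The set function $\varphi(A):=\mathbf E\sup_n\kappa_n(A)$ is monotone and subadditive. By (1), $\varphi(A_j)\to0$ when $A_j\downarrow\emptyset$. Consider the sets $A$ for which $\varphi(A\triangle B)$ can be made arbitrarily small by a union $B$ of cells of some $\Pi_k$. They form an algebra that is closed under increasing limits, so they include all measurable sets. Approximating $r$ uniformly by simple functions, we get $\mathbf ED_k\to0$. Since $D_k$ is nonincreasing, the claim follows.

*The predictor.* With Corollary 1 in mind, we allow the predictor to use estimates $\tilde\kappa_n$ of $\kappa_n$, available before $X_n$ is drawn. We require that for some fixed integers $t_k\ge k$,
$$\gamma_k:=\sup_{n\ge t_k}\sum_{C\in\Pi_k}|\tilde\kappa_n(C)-\kappa_n(C)|\to0\quad\text{a.s.}$$
For the theorem itself, take $\tilde\kappa_n=\kappa_n$ and $t_k=k$.

Split the sub-probability vectors indexed by $\Pi_k$ into finitely many Borel sets, called *$k$-types*, each of $\ell_1$-diameter at most $1/k$. Let $T_k$ be their number, and put $m_k:=k^4|\Pi_k|T_k$. The $k$-type of a step $n\ge t_k$ is the type of $(\tilde\kappa_n(C))_{C\in\Pi_k}$.

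At step $n$, let $k=k_n$ be the largest level for which the $k$-type of $n$ has occurred at least $m_k$ times among the steps $t_k,\dots,n-1$. If there is no such level, answer 0. For fixed $k$ all but finitely many steps qualify, so $k_n\to\infty$.

Let $J$ be the set of the first $m_k$ steps of this type, and put
$$S_C:=\frac1{m_k}\sum_{i\in J}(2Y_i-1)\,I\{X_i\in C,\ X_i\text{ is new}\},\qquad C\in\Pi_k.$$
On a new object in $C$, answer 1 exactly when $S_C>0$.

*Fluctuations.* Fix $k$ and a $k$-type. Let $b_i$ be the indicator that step $i$ is among the first $m_k$ steps of this type. It is known before $X_i$ is drawn, and $\sum_ib_i\le m_k$. Define
$$\xi_C:=\frac1{m_k}\sum_ib_i\Big((2Y_i-1)I\{X_i\in C,\ X_i\text{ is new}\}-\int_Cr\,d\kappa_i\Big).$$
The summands are martingale differences, so $\mathbf E\sum_C\xi_C^2\le1/m_k$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbf P\Big(\sum_C|\xi_C|>1/k\Big)\le k^2|\Pi_k|/m_k=\frac1{k^2T_k}.$$
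By the Borel–Cantelli lemma, a.s. $\sum_C|\xi_C|\le1/k$ for all types at all large levels $k$.

*The error.* Take $n$ large and $k=k_n$. Let $g$ be as in the definition of $D_k$, with value $g_C$ on $C$, and put $D:=\sup_i\int|r-g|\,d\kappa_i$. The steps in $J$ have the same type as $n$, so
$$\sum_C|S_C-g_C\kappa_n(C)|\le\frac1k+D+\Big(\frac1k+2\gamma_k\Big).$$

Encode the answer as $h\in\{-1,1\}$. The excess error at a point is $(|r|-rh)/2$, which is 1-Lipschitz in $r$. On $C$ the answer $h$ has the sign of $S_C$, so
$$\kappa_n(C)\,(|g_C|-g_Ch)/2\le|S_C-g_C\kappa_n(C)|.$$
Summing over $C$ and taking the infimum over $g$, the excess error under $\kappa_n$ is at most $2D_k+2/k+2\gamma_k$. This tends to zero a.s.

This proves (i), and also strong learnability with noisy labels when the objects are distinct. The latter implies (i), since deterministic labels are a special case. $\square$

*Proof of Corollary 1.* (a) Compute $\tilde\kappa_n$ from $\mathbf R$, and take $t_k=k$. By the Blackwell–Dubins theorem [2], if $\mathbf P\ll\mathbf R$, then the total variation distance between their conditional laws of the future tends to zero $\mathbf P$-a.s. So $\gamma_k\to0$. For a countable family, let $\mathbf R$ be a mixture of its members with positive weights.

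(b) Let $\tilde\kappa_n$ be the empirical measure of the additional objects, restricted to the complement of $\{X_1,\dots,X_{n-1}\}$. Hoeffding's inequality gives
$$\mathbf P(\gamma_k>1/k)\le\sum_{n\ge t_k}2|\Pi_k|\exp\big(-2n/(k|\Pi_k|)^2\big).$$
Choose $t_k$ so that the right side is at most $2^{-k}$. This choice does not depend on $\mathbf P$, and $\gamma_k\to0$ a.s. $\square$

*Proof of Theorem 2.* We use an intermediate condition: there is $\ell_n\to\infty$ such that, whenever $\mu(E_n)\to0$,
$$\mathbf P\big(X_n\text{ is new, and all earlier objects in }\Pi_{\ell_n}(X_n)\text{ lie in }E_n\big)\to0.\tag{7}$$

*(ii) implies (iii).* Let $I$ be the index chosen by a weakly consistent local averaging predictor. For random labels on the cells of $\mathcal A$, the average $\mathbf E_\eta e_n(\eta)$ is half the probability that $X_I$ and $X_n$ lie in different cells. So this probability tends to zero for every $\mathcal A$. Applying this to each $\Pi_k$, we find $\ell_n\to\infty$ with $\mathbf P(X_I\notin\Pi_{\ell_n}(X_n))\to0$. Then (2) follows.

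*(iii) implies (4) and (7).* Condition (2) implies (3), and hence (4) by Lemma 1. Suppose (7) fails for the sequence $\ell_n$ of (2). Then along some subsequence $n_j$ the probability in (7) is at least $\varepsilon>0$, while $\mu(E_{n_j})\le2^{-j}$.

By (4), for large $j_0$ the set $E:=\bigcup_{j\ge j_0}E_{n_j}$ satisfies $\sup_n\mathbf E\kappa_n(E)\le\varepsilon/2$. For $\mathcal A=\{E,\mathbf X\setminus E\}$ we get $\mathbf EM_{n_j}(\mathcal A\vee\Pi_{\ell_{n_j}})\ge\varepsilon/2$ for all $j\ge j_0$. This contradicts (2).

*(i) implies (4) and (7).* Weak consistency gives (3), and hence (4). Let $\ell_n\to\infty$ so slowly that $\max_ge_n(g)\to0$, where $g$ ranges over the $\Pi_{\ell_n}$-measurable labelling functions.

Let $\mu(E_n)\to0$. By tolerance, $\max_ge_n(gI_{\mathbf X\setminus E_n})\to0$. For uniformly random $g$, the average of this error is at least
$$\tfrac12\mathbf P\big(X_n\notin E_n,\text{ and all earlier objects in }\Pi_{\ell_n}(X_n)\text{ lie in }E_n\big).$$
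Together with (4), this gives (7).

*(4) and (7) imply (i) and (ii).* We choose among the neighbours of $X_n$ so that the law of the chosen one is as spread out as possible. The device is that of balanced loads [14].

Fix $n\ge2$. Call $i<n$ a *candidate* if $X_i\in\Pi_{\ell_n}(X_n)$. Let $B$ be the event that $X_n$ is new and has a candidate. Consider nonnegative weights $w=(w_i)_{i<n}$, functions of $X_1,\dots,X_n$, which vanish off the candidates and sum to $I_B$. They form a closed, bounded, convex subset of a Hilbert space of square-integrable vectors.

Let $f_w$ be the $\mu$-density of the measure $A\mapsto\mathbf E\sum_iw_iI_A(X_i)$. The law of $X_i$ is at most $2^i\mu$, so $w\mapsto f_w$ is a bounded linear map into $L^2(\mu)$. By weak compactness, some $w$ minimises $\int f_w^2\,d\mu$. Denote its density by $f_n$ and its measure by $\lambda_n$.

For any other admissible $w'$, the first-order condition is $\int f_n(f_{w'}-f_n)\,d\mu\ge0$, that is,
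$$\mathbf E\sum_iw'_if_n(X_i)\ge\mathbf E\sum_iw_if_n(X_i).$$
Thus $w$ is a.s. supported on the candidates with the smallest value of $f_n$. In particular, it uses an object in $\{f_n>K\}$ only when all candidates lie in that set. Hence
$$\lambda_n(A)\le K\mu(A)+\mathbf P\big(B,\text{ and all candidates lie in }\{f_n>K\}\big).$$

Let $\mu(A_n)\to0$, and choose $K_n\to\infty$ with $K_n\mu(A_n)\to0$. Since $\mu(f_n>K_n)\le1/K_n$, condition (7) gives $\lambda_n(A_n)\to0$. Each $\lambda_n$ is absolutely continuous with respect to $\mu$, so it follows that
$$\sup_n\lambda_n(A)\to0\quad\text{as }\mu(A)\to0.\tag{8}$$

Define a local averaging predictor as follows. If $X_n$ is not new, copy the label of its first occurrence. On $B$, use the weights $w$. Otherwise copy $Y_1$. For $A=\{\eta\ne\eta'\}$ we have
$$|e_n(\eta)-e_n(\eta')|\le\mathbf E\kappa_n(A)+\lambda_n(A)+2\mu(A),$$
so the predictor is tolerant by (4) and (8).

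If $\eta$ is $\Pi_k$-measurable and $\ell_n\ge k$, an error requires $X_n$ to be new and to have no candidate. By (7) with $E_n=\emptyset$, this has vanishing probability. Such functions are dense for the distance $\mu(\eta\ne\eta')$, so tolerance gives weak consistency. $\square$

## Appendix B: proofs for Section 3

*Proof of Theorem 3.* Let $Q_n^\infty$ be the conditional law of $X_n$ given all $X_i$ with $-\infty<i<n$. Here $\mu$ is the marginal law, and $\kappa_n=Q_n$ a.s. because the objects are distinct. Clearly (iii) implies (i).

*(i) implies (ii).* Fix $A$. By stationarity and martingale convergence, $\mathbf E|Q_n(A)-Q_n^\infty(A)|\to0$. So along some subsequence of values of $N$,
$$\frac1N\sum_{n\le N}|Q_n(A)-Q_n^\infty(A)|\to0\quad\text{a.s.}$$
For any $b<c(A)$, the ergodic theorem shows that the steps with $Q_n^\infty(A)>b$ have positive limiting frequency. Therefore $\sup_nQ_n(A)\ge c(A)$ a.s.

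By Theorem 1, $c(A_j)\to0$ whenever $A_j\downarrow\emptyset$. The function $c$ is monotone and is unaffected by $\mu$-null sets. Using the sets (6) as before, we obtain (ii).

*(ii) implies (iii).* For each $A$, both $Q_n^\infty(A)$ and its conditional expectation $Q_n(A)$ are a.s. at most $c(A)$. Apply this to the countable algebra generated by the partitions $\Pi_k$. Extend it to all measurable sets by approximation in the measure $\mu+Q_n+Q_n^\infty$. We find that for every $\varepsilon>0$ there is $\delta>0$ such that, almost surely,
$$Q_n(A)\le\varepsilon\ \text{ and }\ Q_n^\infty(A)\le\varepsilon\quad\text{for all }n\text{ and all }A\text{ with }\mu(A)<\delta.\tag{9}$$

In particular, $Q_n^\infty$ has a $\mu$-density $q_n(x)$, which can be chosen jointly measurable and stationary in $n$. Its mean is 1 for $\mu$-a.e. $x$. We average these densities, as in [12]. By the ergodic theorem and Fubini's theorem, almost surely $n^{-1}\sum_{i\le n}q_i(x)\to1$ for $\mu$-a.e. $x$. By Scheffé's lemma,
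$$\frac1n\sum_{i\le n}Q_i^\infty\to\mu\quad\text{in total variation, a.s.}\tag{10}$$

For a classifier $g$, let $L_g:=g(1-\eta)+(1-g)\eta$ be its pointwise probability of error. The variables $I\{g(X_i)\ne Y_i\}-\int L_g\,dQ_i^\infty$ are bounded martingale differences. There are $2^{o(n)}$ classifiers that are $\Pi_{\ell_n}$-measurable. Azuma's inequality, a union bound, the Borel–Cantelli lemma and (10) therefore give
$$\max_g\Big|\frac1{n-1}\sum_{i<n}I\{g(X_i)\ne Y_i\}-\int L_g\,d\mu\Big|\to0\quad\text{a.s.},$$
where the maximum is over these classifiers.

The partitioning predictor minimises the empirical error among them. They approximate the Bayes rule in $\mu$-measure, because $\ell_n\to\infty$. So the pointwise excess error $u_n(x)\in[0,1]$ of the predictor satisfies $\int u_n\,d\mu\to0$ a.s.

Hence $\mu(u_n>\varepsilon)<\delta$ for all large $n$, and (9) gives $\int u_n\,dQ_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, (iii) follows. $\square$

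## Appendix C: proofs for Section 4

*Proof of Theorem 4.* The labelling functions that are constant on the cells of $\mathcal A$ form a totally bounded class. So (i) implies (ii) by (5). Lemma 1 shows that (ii) implies (iii).

Assume (iii), and fix a totally bounded class $\mathcal C$. Let $v_n:=\inf_{\Gamma_n}\sup_{\eta\in\mathcal C}e_n(\eta)$. We must show that $v_n\to0$.

A rule $\Gamma_n$ is a family of $2^{n-1}$ functions of $(X_1,\dots,X_n)$ with values in $[0,1]$, one for each string of labels. These families form a convex set that is compact in the weak topology of $L^2$, and each $e_n(\eta)$ is affine and continuous on it. By the minimax theorem [11], $v_n$ is the supremum, over finitely supported distributions $\pi$ on $\mathcal C$, of the least $\pi$-average error at step $n$.

Suppose $v_n>4\varepsilon$ for infinitely many $n$. For each such $n$, choose $\pi_n$ under which every rule has average error greater than $4\varepsilon$. Put
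$$\rho(\eta,\eta'):=\sup_n\mathbf E\kappa_n(\eta\ne\eta').$$
By (4), $\mathcal C$ is totally bounded for $\rho$. Choose, in this order, a finite $\varepsilon$-net $G\subset\mathcal C$, a positive integer $T\ge\varepsilon^{-2}\ln|G|$, and a finite $(\varepsilon/T)$-net $G'\subset\mathcal C$.

Map each $\eta\in\mathcal C$ to a nearest point $\eta'\in G'$, and let $\pi_n'$ be the image of $\pi_n$. The distributions on $G'$ form a compact set. So among the chosen steps there are $n_1<\dots<n_T$ for which every $\pi'_{n_j}$ is within $\varepsilon$, in total variation, of a single distribution $\pi$.

Consider the following predictor on these $T$ steps. If the object is not new, repeat its label. On the remaining steps, run the exponential weights algorithm with the members of $G$ as experts. On any sequence of at most $T$ examples, its expected number of errors exceeds that of the best expert by at most $\sqrt{(T/2)\ln|G|}$ [7, Theorem 2.2]. Since $G$ is an $\varepsilon$-net,
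$$\sum_{j=1}^Te_{n_j}(\eta)\le2T\varepsilon\quad\text{for every }\eta\in\mathcal C.$$
So at some step $n_j$ the $\pi$-average error is at most $2\varepsilon$, and the $\pi'_{n_j}$-average error is at most $3\varepsilon$.

Replacing $\eta'$ by $\eta$ affects the error at step $n_j$ only if one of $X_{n_1},\dots,X_{n_j}$ is new and lies in $\{\eta\ne\eta'\}$. This has probability at most $T\rho(\eta,\eta')\le\varepsilon$. Thus the $\pi_{n_j}$-average error is at most $4\varepsilon$, contradicting the choice of $\pi_{n_j}$. $\square$
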